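# Minimax Rates for Locally Private Manifold Estimation with Limited Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy an analyst sees only randomized messages from the owners of the data, but may collect them in several adaptive rounds. We determine how much each round is worth when the data lie on a $d$-dimensional manifold of smoothness $C^k$. With $n$ users, privacy level $\varepsilon\le1$ and $r$ rounds, the minimax Hausdorff error at high confidence is of order
$$\left(\frac{\log (n\varepsilon^2)}{n\varepsilon^2}\right)^{\frac{k}{2d}(1-\theta^r)},\qquad \theta=\frac{k-1}{k-1+\max(d,2)},$$
with constants independent of $r$. Every additional round therefore improves the exponent, and $\Theta(\log\log(n\varepsilon^2))$ rounds are necessary and sufficient to match unrestricted interaction. The same rates hold for noiseless nonparametric regression. The upper bounds come from a polynomial-time protocol in which each user sends at most one bit. The lower bounds allow every user to speak in every round, and use a nested family of random affine perturbations.

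## 1 Introduction

Let $M$ be a smooth $d$-dimensional submanifold of $\mathbb R^D$, and suppose that each of $n$ users holds one point sampled from it. An analyst wants to estimate $M$. The users do not trust the analyst, so they release only $\varepsilon$-locally private messages.

The analyst may work in rounds, choosing each round's questions after reading the earlier answers. Rounds are costly in a distributed system, and it is a basic question of private learning how many are needed [15, 21]. Many estimation problems can be solved optimally in one round, and a few are known to require interaction. These results leave open whether further rounds can keep improving the rate in a classical nonparametric problem, and what the rate is as a function of the number of rounds.

We answer both questions for manifold estimation. The quantity we study is the minimax error at confidence $1-\delta$,
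$$R_r(\delta)=\inf\Big\{t:\ \text{some $r$-round protocol and estimator }\widehat M\text{ satisfy }\sup_P\Pr\big(d_H(\widehat M,M)>t\big)\le\delta\Big\}.$$
Here $d_H$ is the Hausdorff distance, and $P$ ranges over distributions on $C^k$ manifolds. Put
$$N=n\varepsilon^2,\qquad \theta=\frac{k-1}{k-1+\max(d,2)},\qquad \rho_r=\frac{k}{2d}(1-\theta^r).$$
We prove that, for all $r\ge1$,
$$c\left(\frac{\log(1/\delta)}{N}\right)^{\rho_r}\le R_r(\delta)\le C\left(\frac{\log(N/\delta)}{N}\right)^{\rho_r}.\tag{1}$$
The two sides agree up to constants when $\delta\le1/N$, and up to a logarithmic factor otherwise.

### 1.1 Related Work

Duchi, Jordan and Wainwright [9] developed minimax theory under local privacy. Rohde and Steinberger [20] showed that non-interactive protocols are rate optimal for a large class of linear functionals. Györfi and Kroll [12] studied private nonparametric regression with noise of constant size.

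Kasiviswanathan et al. [15] gave the first separation between interactive and non-interactive protocols. Separations are now known for learning linear models [8], for testing [6] and for sparse mean estimation [3]. Closest to our setting, Butucea, Rohde and Steinberger [7] showed that a second round improves the rate for estimating the integrated square of a density, and that two rounds are enough there. Joseph, Mao and Roth [14] separated $r$ from $r+1$ rounds of sequential interaction, using a pointer-chasing problem that depends on $r$. In (1), one estimation problem separates all numbers of rounds, and the exponent is exact for each.

Without privacy, the rate of manifold estimation is $(\log n/n)^{2/d}$ for $k=2$ [11, 16], and $n^{-k/d}$ up to logarithms in general [2]. Aamari and Knop [1] estimate $C^2$ manifolds to accuracy $t$ with about $t^{-d/2}$ adaptive statistical queries of tolerance $t^{(d+1)/2}$. Answering each query privately with fresh users, as in [15], gives error about $N^{-2/(3d+2)}$. Our one-round protocol already has a better exponent. We know of no earlier minimax rate for this problem with any bounded number of rounds.

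We use several existing ideas. The private measurements are the random-sign frequency oracle of Bassily and Smith [5]. Local polynomials were used for manifold estimation in [2]. From Balakrishnan et al. [4] we take the step of locating a manifold by discarding regions of low mass, and the use of a manifold with a flat face for lower bounds. Lemma 2 is a variant of the classical $L^2$ smoothing estimate for the Radon transform [18]. The lower bound is in the spirit of round elimination [17], and geometrically converging exponents also occur for batched bandits [19].

*Outline.* Section 2 sets up the sampling models and Section 3 the privacy model. Section 4 presents the main tools, and Section 5 gives the rates. Complete proofs are in the Appendix.

| | From [1], many rounds | $r=1$ | $r=2$ | $r=3$ | $r\to\infty$ | No privacy |
|---|---|---|---|---|---|---|
| $d=1$ | 2/5 | 2/3 | 8/9 | 26/27 | 1 | 2 |
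| $d=2$ | 1/4 | 1/3 | 4/9 | 13/27 | 1/2 | 1 |
| $d=3$ | 2/11 | 1/4 | 5/16 | 21/64 | 1/3 | 2/3 |

**Table 1:** Exponents of the rate for $C^2$ manifolds. The four middle columns follow from (1).

## 2 Statistical Model

The users hold independent observations $X_1,\dots,X_n$ from an unknown distribution $P$. We fix integers $1\le d<D$ and $k\ge2$, and positive numbers $\tau,L,a,b$.

**Notation.** The letters $c,C$ denote positive constants that depend only on these fixed parameters and may change from line to line. They never depend on $n,\varepsilon,\delta,r$ or the noise level. We write $PF=\int F\,dP$. Throughout,
$$0<\varepsilon\le1,\qquad 0<\delta\le1/20,\qquad N\ge\max\{1,\,C_0\log(N/\delta)\},$$
where $C_0$ is a sufficiently large constant.

Let $q=\min(d,2)$, so that $\theta=q(k-1)/(q(k-1)+2d)$. Both the upper and the lower bounds are governed by the function
$$I(H,h)=h^{2d}(h/H)^{q(k-1)}=(hH^{-\theta})^{2d/(1-\theta)}.$$
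For $\nu\in(0,1]$ define the scales $\nu_j=\nu^{(1-\theta^j)/(2d)}$. They are non-increasing in $j$ and satisfy
$$\nu_0=1,\qquad I(\nu_{j-1},\nu_j)=\nu,\qquad \nu_r^k=\nu^{\rho_r}.\tag{2}$$

**Manifold Assumptions.** The set $M$ is a compact $d$-dimensional $C^k$ submanifold without boundary, contained in the unit ball of $\mathbb R^D$. For $x\in M$ let $T$ be the tangent space at $x$. We require that the part of $M$ in the cylinder
$$\{x+w+w':\ w\in T,\ w'\in T^\perp,\ |w|,|w'|<\tau\}$$
be a graph $\{x+w+G_x(w):w\in T,\ |w|<\tau\}$. Here $G_x$ takes values in $T^\perp$, $G_x(0)=0$, $DG_x(0)=0$, and $\|D^jG_x\|\le L$ for $2\le j\le k$. This is a form of the usual smoothness and reach conditions [2].

**The Sampling Models.** We consider three models.

*Manifold.* The distribution $P$ is supported on such an $M$, with a density between $a$ and $b$ with respect to volume. The loss is $d_H(\widehat M,M)$. For lower bounds we assume that $\tau,a$ are small enough and $L,b$ large enough, in terms of $d,D,k$.

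*Noiseless regression.* An observation is a pair $X=(U,Y)\in\mathbb R^d\times\mathbb R$. On the cube $[0,1]^d$, the variable $U$ has a density between $a$ and $b$, where $a\le1\le b$, and $Y=g(U)$. The distribution is arbitrary when $U$ is outside the cube. The function $g$ is $C^k$, with all partial derivatives of order at most $k$ bounded by $L$. The loss is $\sup_{[0,1]^d}|\hat g-g|$.

*Noisy regression.* This is the same model, except that $\mathbb E[Y\mid U]=g(U)$ and $|Y-g(U)|\le\sigma$ on the cube, for a known $\sigma\in[0,1]$.

In each model, $R_r(\delta)$ is defined with the corresponding loss.

## 3 Local Privacy

An *$r$-round protocol* begins by drawing a public random variable $W$, independent of the data. In round $j=1,\dots,r$, each user $i$ sends a finite bit string $Z_{ij}$, possibly empty. Let $T_j$ denote all messages of the first $j$ rounds. Given the data, $W$ and $T_{j-1}$, the messages of round $j$ are independent, and $Z_{ij}$ has a law $K_{ij}(\cdot\mid X_i,W,T_{j-1})$. Users who keep private coins between rounds fit this description after conditioning on their earlier messages.

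The protocol is *$\varepsilon$-locally private* if, for every value of $W$, changing one observation changes the probability of each transcript $T_r$ by a factor of at most $e^\varepsilon$. This is the fully interactive model of [13]. An estimator is a function of $(W,T_r)$.

We will need the following standard factorization. Fix $W$. Given data $x_1,\dots,x_n$, the probability of $T_j$ is $\prod_iL_{ij}(x_i)$, where
$$L_{ij}(x)=\prod_{l\le j}K_{il}(Z_{il}\mid x,W,T_{l-1}).$$
Summing over continuations shows that $T_j$ is also $\varepsilon$-private. In particular, the set of possible values of $T_j$ does not depend on the data. Fix any input $x_0$. For each possible $T_j$,
$$F_{ij}=L_{ij}/L_{ij}(x_0)\quad\text{satisfies}\quad e^{-\varepsilon}\le F_{ij}\le e^{\varepsilon},\qquad |F_{ij}-1|\le2\varepsilon.\tag{3}$$
The function $F_{ij}$ is determined by $(W,T_{j-1},Z_{ij})$, and $F_{i0}=1$.

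Suppose now that the data are i.i.d. from $P$. Given $(W,T_{j-1})$ they remain independent, with laws proportional to $L_{i,j-1}\,dP$. Hence the messages of round $j$ are conditionally independent, with laws
$$Q^P_{ij}(z)=K_{ij}(z\mid x_0,W,T_{j-1})\,\frac{PF_{ij}}{PF_{i,j-1}},\tag{4}$$
where $F_{ij}$ is computed with $Z_{ij}=z$.

## 4 Techniques

### 4.1 Techniques for lower bounds

We compare the true law of the parameter and the transcript with an artificial law under which estimation is impossible. The comparison uses a standard change of measure.

**Lemma 1.** *If $\mathbb Q(A)\ge1/2$ and $\mathsf{KL}(\mathbb Q\|\mathbb P)\le\frac14\log(1/\delta)$, then $\mathbb P(A)>\delta$.*

A private message can reveal a small vertical displacement of a surface only if the question is well aligned with that surface. The next lemma measures how much is lost when the question must be chosen before the slope is known.

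**Lemma 2 (Averaging).** *Let $V=[-1,1]^d$ and $A\ge1$. Let $F:V\times\mathbb R\to[-1,1]$ and $\psi:V\to\mathbb R$ be measurable, with $|\psi|\le\eta\le d+1$. If $t$ and $\xi$ are independent and uniform on $[-A,A]$ and $V$, then*
$$\mathbb E\left(\int_V\big[F(v,\,t+\xi\cdot v+\psi(v))-F(v,\,t+\xi\cdot v)\big]\,dv\right)^2\le C\eta^q.$$

Our prior hides a new slope from every round. Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Given scales $h_0,\dots,h_r$ with $h_j\le h_{j-1}/2$, set
$$g=\sum_{j=0}^rg_j,\qquad g_j(u)=c_1h_j^k\Big(\beta_j+\xi_j\cdot\frac u{h_j}\Big)\varphi\Big(\frac u{h_j}\Big).\tag{5}$$
The pairs $(\beta_j,\xi_j)$ are independent and uniform on $[-1,1]\times V$, and $c_1$ is a small constant. We call $g_j$ the $j$th *layer*. Each layer is affine on the supports of all later layers.

### 4.2 Techniques for upper bounds

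Every round of our protocols uses the following primitive, which is essentially the frequency oracle of [5].

**Lemma 3.** *Let $\phi$ be a known map into $\mathbb R^J$ with $\|\phi(x)\|_1\le1$ for all $x$. There is a one-round $\varepsilon$-private protocol, in which $m$ users send one bit each, whose output $\hat\phi\in\mathbb R^J$ satisfies*
$$\Pr\Big(|\langle\alpha,\hat\phi-P\phi\rangle|>C\|\alpha\|_2\sqrt{t/(m\varepsilon^2)}\Big)\le2e^{-t}$$
*for every fixed $\alpha\in\mathbb R^J$ and $t>0$.*

The error does not depend on $J$. We can therefore ask about all heights at once, so an unknown height costs almost nothing. An unknown slope does have a cost, because it forces us to use either tall cells or many cells. Subtracting the current estimate reduces the slope.

> **Algorithm 1: REFINE**
>
> IN: an estimate $\hat g$, a scale $h$, a bound $s$ on the slope of $g-\hat g$, and $m$ new users.
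>
> 1. Each user forms the residual $Y'=Y-\hat g(U)$.
> 2. If $d\ge2$, use Lemma 3 to estimate low-order moments of $(U,Y')$ in cells of width $h$ and height of order $sh$. Fit a polynomial by least squares on each dyadic cube of side $h$.
> 3. If $d=1$, use Lemma 3 to estimate the masses of cells of height $h^k$ and width of order $h^k/s$. On each dyadic interval of length $h$, choose the polynomial with the most estimated mass near its graph.
>
> OUT: $\tilde g=\hat g+{}$the fitted piecewise polynomial.

**Lemma 4.** *There are constants $C_*,C$ with the following property. Let $h\in\{1,\frac12,\frac14,\dots\}$, $K\ge1$, $s\ge h^{k-1}$ and $t\ge\log(2K/h)$. In the regression model, assume either that $\sigma=0$, or that $d\ge2$ and $\sigma\le sh$. Suppose that on each dyadic cube of side $h$, the function $\hat g$ is a polynomial of degree less than $k$, with $|g-\hat g|\le K$ and $|\nabla(g-\hat g)|\le s$. If*
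$$m\varepsilon^2h^{2d}(h^{k-1}/s)^q\ge Ct,\tag{6}$$
*then, with probability at least $1-e^{-t}$, on every such cube the output $\tilde g$ is a polynomial of degree less than $k$ with*
$$|g-\tilde g|\le C_*h^k,\qquad|\nabla(g-\tilde g)|\le C_*h^{k-1}.$$

## 5 Minimax Rates

We begin with regression, to which manifold estimation will be reduced. All the upper bounds are attained in time polynomial in $n$, with at most one bit from each user.

### 5.1 Noiseless Regression

**Theorem 1.** *In the noiseless regression model, (1) holds for every $r\ge1$.*

**Lower Bound: Proof Sketch.** Draw $g$ from (5). In the artificial law, the messages of round $j$ are generated as though the regression function were $g_0+\dots+g_{j-1}$. The questions of round $j$ are then exactly independent of layer $j-1$. By Lemma 2, the randomness of that layer hides all the finer layers. The divergence from the true law is at most $CN\sum_jI(h_{j-1},h_j)$, and (2) tells us how to choose the scales. The artificial transcript is independent of the last layer, which forces an error of order $h_r^k$.

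**Upper Bound: Proof Sketch.** Run REFINE at decreasing scales. After round $j-1$ the slope is known to within $Ch_{j-1}^{k-1}$, so (6) becomes $m\varepsilon^2I(h_{j-1},h_j)\ge Ct$. This is the same recursion as in the lower bound. Giving geometrically more users to later rounds keeps the constants independent of $r$.

### 5.2 Manifolds

**Theorem 2.** *In the manifold model, (1) holds for every $r\ge1$.*

**Lower Bound: Proof Sketch.** Place the graph of (5) on the flat face of a fixed closed manifold.

**Upper Bound: Proof Sketch.** We cannot spend a round on finding coordinate charts. Instead we fix finitely many candidate charts in advance and run the regression protocol in all of them in parallel. A coarse histogram, collected in the first round, tells us afterwards which outputs to keep.

Write $R_\infty=\inf_rR_r$. Taking $\delta=1/N$ in (1) gives the following.

**Corollary 1.** *In either model, for large $N$ and uniformly in $r$,*
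$$R_r(1/N)\asymp\left(\frac{\log N}{N}\right)^{\rho_r},\qquad\frac{R_r(1/N)}{R_\infty(1/N)}\asymp\left(\frac N{\log N}\right)^{k\theta^r/(2d)}.$$
*The ratio stays bounded as $N\to\infty$ if and only if*
$$r\ge\frac{\log\log N}{\log(1/\theta)}-O(1).$$

**Remark 1.** The minimax expected loss lies between $cN^{-\rho_r}$ and $C(\log N/N)^{\rho_r}$. For the lower bound take $\delta=1/20$. For the upper bound take $\delta=N^{-k}$, and keep the loss bounded by projecting $\widehat M$ onto the unit ball, or clipping $\hat g$ to $[-L,L]$.

### 5.3 Noisy Regression

**Theorem 3.** *Let $d\ge2$ and $\Phi_r(\nu)=\nu^{\rho_r}+(\sigma^2\nu)^{k/(2k+2d)}$. In the noisy regression model, for every $r\ge1$,*
$$c\,\Phi_r\Big(\frac{\log(1/\delta)}N\Big)\le R_r(\delta)\le C\,\Phi_r\Big(\frac{\log(N/\delta)}N\Big).$$

When $\sigma$ is constant, the second term dominates even for $r=1$, and interaction does not change the rate. As the noise decreases, more rounds become useful.

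**Lower Bound: Proof Sketch.** The first term comes from Theorem 1. The second comes from a single bump observed in uniform noise.

**Upper Bound: Proof Sketch.** Use the same protocol, but stop shrinking the scales once noise, rather than slope, determines the height of the cells.

## 6 Conclusion

We have determined the rate of locally private manifold estimation, and of noiseless regression, for every number of rounds. The rate is controlled by how well the tangent spaces are known at the start of each round. This produces a strictly increasing sequence of exponents within one statistical problem.

Three refinements remain open. For fixed $\delta$, our bounds differ by a logarithmic factor. The constants depend on $D$, and we have not optimized that dependence. Theorem 3 does not cover $d=1$.

## A Appendix

### A.1 Key technical lemmas

**Proof of Lemma 1.** Data processing gives
$$\mathsf{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(A)\log\frac1{\mathbb P(A)}-\log2.$$
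Hence $\mathbb P(A)\ge\sqrt\delta/4$. This exceeds $\delta$ because $\delta<1/16$. ∎

**Proof of Lemma 2.** Only the values $F(v,y)$ with $|y|\le A+2d+1$ enter the statement. Set $F=0$ elsewhere, so that $\|F\|_{L^2}^2\le CA$.

Let $S_\xi(t)$ be the integral in the statement, now defined for all real $t$. Let $\widehat F(v,\omega)$ be the Fourier transform of $F$ in its last variable. Then
$$\widehat S_\xi(\omega)=\int_VB_\omega(v)e^{i\omega\xi\cdot v}\,dv,\qquad B_\omega(v)=\widehat F(v,\omega)\big(e^{i\omega\psi(v)}-1\big).$$

Cauchy–Schwarz gives $|\widehat S_\xi(\omega)|^2\le C\|B_\omega\|_{L^2(V)}^2$. Plancherel's theorem in $v$ gives
$$\int_{\mathbb R^d}|\widehat S_\xi(\omega)|^2\,d\xi=C|\omega|^{-d}\|B_\omega\|^2_{L^2(V)}.$$
Since $q\le d$, we have $\min(1,|\omega|^{-d})\le|\omega|^{-q}$. Since $q\le2$, we have $|e^{i\omega\psi}-1|^2\le4|\omega\eta|^q$. Combining these bounds,
$$\mathbb E_\xi|\widehat S_\xi(\omega)|^2\le C\eta^q\int_V|\widehat F(v,\omega)|^2\,dv.$$
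Finally, Plancherel's theorem in $t$ gives
$$\mathbb E\,S_\xi(t)^2\le\frac1{2A}\,\mathbb E_\xi\int_{\mathbb R}S_\xi(t)^2\,dt\le\frac{C\eta^q}{A}\|F\|_{L^2}^2\le C\eta^q.\qquad∎$$

**Proof of Lemma 3.** Draw independent public vectors $S_i$, uniform on $\{\pm1\}^J$. User $i$ sends $Z_i\in\{\pm1\}$ with conditional mean $\frac\varepsilon3\langle S_i,\phi(X_i)\rangle$. This is private because
$$\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon\le e^\varepsilon.$$
The estimate $\hat\phi=\frac3{m\varepsilon}\sum_iZ_iS_i$ has mean $P\phi$.

We have $|\langle\alpha,Z_iS_i\rangle|=|\langle\alpha,S_i\rangle|$. So the independent variables $\langle\alpha,Z_iS_i\rangle$ have sub-Gaussian norm at most $C\|\alpha\|_2$. Centering changes this norm by at most a constant factor, and the centered sum has norm at most $C\sqrt m\|\alpha\|_2$ [22, Section 2.6]. The tail bound follows. ∎

**Proof of Lemma 4.** Put $f=g-\hat g$ and $Y'=Y-\hat g(U)$. On a dyadic cube $Q$ of side $h$, the $k$th derivatives of $f$ are those of $g$. Its Taylor polynomial $p_Q$ of degree $k-1$ therefore satisfies
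$$|f-p_Q|\le Ch^k,\qquad|\nabla(f-p_Q)|\le Ch^{k-1}\quad\text{on }Q.$$
It suffices to find a polynomial $\hat p_Q$ of degree less than $k$ with $\sup_Q|\hat p_Q-p_Q|\le Ch^k$. The gradient bound then follows by rescaling $Q$ to the unit cube and using the equivalence of norms on polynomials of bounded degree.

In both cases below, we need estimates of at most $(2K/h)^C\le e^{Ct}$ linear functionals. By Lemma 3 and a union bound, with probability at least $1-e^{-t}$ each functional $\alpha$ is estimated to within $C\|\alpha\|_2\sqrt{t/(m\varepsilon^2)}$. We work on this event. An observation that falls in none of the cells is given the feature vector zero, so the protocol is private on all inputs.

*Case $d\ge2$.* Let $w=(\sqrt d+2)sh$. Given $U\in Q$, the residual $Y'$ lies almost surely in an interval of length $w$.

Use the cells $Q\times[lw,(l+1)w)$, $l\in\mathbb Z$, that meet $\{|y|\le K+1\}$. Let $\mu(u)$ be the vector of monomials of degree less than $k$, in coordinates that rescale $Q$ to $[0,1]^d$. The features of a cell are its indicator multiplied by the entries of
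$$\mu(U)\mu(U)^\top\qquad\text{and}\qquad\mu(U)(Y'/w-l).$$
One of these features is the indicator itself. The whole feature vector has bounded $\ell_1$ norm, so Lemma 3 applies after division by a constant. By (6), every feature mean is estimated to within $\zeta h^d$, where $\zeta=c\,h^{k-1}/s\le c$ and we may take $c$ as small as we wish.

Above $Q$, at most two cells have positive mass, and one of them has mass at least $ah^d/2$. Let $l_*$ index the cell of largest estimated mass. If $\zeta<a/4$, this cell has positive mass. Hence the cells $l_*-1,l_*,l_*+1$ carry all the mass above $Q$. Linear combinations of their features give estimates $\widehat\Gamma,\hat\gamma$, with errors at most $C\zeta$, of
$$\Gamma=h^{-d}\,\mathbb E\big[1_Q\,\mu\mu^\top\big],\qquad\gamma=h^{-d}\,\mathbb E\big[1_Q\,\mu\,(Y'/w-l_*)\big]=h^{-d}\,\mathbb E\big[1_Q\,\mu\,(f/w-l_*)\big].$$
In these expectations $l_*$ is held fixed.

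The density bounds give $c\,\mathrm{Id}\preceq\Gamma\preceq C\,\mathrm{Id}$, so $\|\widehat\Gamma^{-1}\|\le C$ when $\zeta$ is small. Write $p_Q/w-l_*=\mu^\top\alpha_0$. On $Q$ we have $|f/w-l_*|\le2$, and also $h^k/w\le1$. Thus $|\alpha_0|\le C$ and $|\gamma-\Gamma\alpha_0|\le Ch^k/w$. It follows that
$$\widehat\Gamma^{-1}\hat\gamma-\alpha_0=\widehat\Gamma^{-1}\big[(\hat\gamma-\gamma)+(\gamma-\Gamma\alpha_0)+(\Gamma-\widehat\Gamma)\alpha_0\big]$$
has norm at most $C(\zeta+h^k/w)$. The polynomial $\hat p_Q=w(l_*+\mu^\top\widehat\Gamma^{-1}\hat\gamma)$ therefore satisfies
$$\sup_Q|\hat p_Q-p_Q|\le C(w\zeta+h^k)\le Ch^k.$$

*Case $d=1$.* Divide $Q$ into $B=\lceil s/h^{k-1}\rceil\le2s/h^{k-1}$ equal subintervals. Each has length at most $h^k/s$. The cells are the products of a subinterval with an interval $[lh^k,(l+1)h^k)$ that meets $[-K,K]$. The features are their indicators.

Let $\mathcal N$ be the set of polynomials of degree less than $k$ whose coefficients, in the rescaled coordinate, lie in $h^k\mathbb Z\cap[-C_1K,C_1K]$, and which are $C_1s$-Lipschitz on $Q$. For a large constant $C_1$, rounding the coefficients of $p_Q$ gives $p_0\in\mathcal N$ with $|f-p_0|\le Ch^k$ on $Q$.

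Define the *tube* of $p\in\mathcal N$ as follows. Above the subinterval with left endpoint $u_0$, take the cells whose height interval meets $[p(u_0)-C_2h^k,\ p(u_0)+C_2h^k]$. For a large constant $C_2$, the tube of $p_0$ contains the whole graph of $f$ over $Q$.

A tube has at most $CB$ cells, so its mass is a functional with $\|\alpha\|_2\le C\sqrt B$. By (6), the mass of every tube is estimated to within $ah/8$. Let $\hat p_Q$ maximize the estimated mass. Comparison with $p_0$ shows that its tube has mass at least $P(U\in Q)-ah/4$. Hence $(u,f(u))$ lies in this tube for all $u$ in a set $E\subset Q$ of length at least $3h/4$.

Since $\hat p_Q$ is $C_1s$-Lipschitz, it varies by at most $C_1h^k$ on a subinterval. So $|\hat p_Q-f|\le Ch^k$ on $E$, and therefore $|\hat p_Q-p_Q|\le Ch^k$ on $E$. The set $E$ contains $k$ points at mutual distances at least $h/(4k)$. Lagrange interpolation at these points extends the bound to all of $Q$.

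In both cases $K$ affects only the number of functionals, so $C_*$ does not depend on $K$. ∎

We also need a bound that holds for any number of rounds. Bounds of this kind are known [9, 10, 13], and we include a short proof.

**Lemma 5.** *Let $\mathbb P$ and $\mathbb Q$ be the laws of $(W,T_r)$ when the data are i.i.d. from $P$ and from $P'$, respectively. Then $\mathsf{KL}(\mathbb Q\|\mathbb P)\le CN\,\mathsf{TV}(P,P')^2$.*

**Proof.** Put $D_{ij}=PF_{ij}/P'F_{ij}$, so that $d\mathbb P/d\mathbb Q=\prod_iD_{ir}$. By (4), $D_{ij}/D_{i,j-1}$ is the ratio $Q_{ij}^P/Q_{ij}^{P'}$ evaluated at $Z_{ij}$. Thus $(D_{ij})_j$ is a $\mathbb Q$-martingale with mean one.

By (3), $D_{ir}\in[e^{-2},e^2]$ and $|D_{ir}-1|\le C\varepsilon\,\mathsf{TV}(P,P')$. On that interval, $-\log x\le1-x+C(x-1)^2$. Take expectations and sum over $i$. ∎

### A.2 Proofs for regression (Theorems 1 and 3)

#### Lower bound

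Translate the cube so that it is centered at the origin. Let $\mathcal G$ be the set of $C^k$ functions supported in $[-\tau_0,\tau_0]^d$ whose partial derivatives of order at most $k$ are bounded by $c_0$. For now take $\tau_0=1/2$ and $c_0=L$. Let $P_g$ be the law of $(U,g(U))$, with $U$ uniform on the cube.

The noiseless argument uses only two properties of this family.

**(P1)** For a fixed constant $c_2>0$, all $g,g'\in\mathcal G$ and all bounded measurable $F$,
$$(P_g-P_{g'})F=c_2\int\big[F(u,g(u))-F(u,g'(u))\big]\,du.$$

**(P2)** If one estimate has loss at most $t$ under both $P_g$ and $P_{g'}$, then $|g(0)-g'(0)|\le4t$.

Fix a protocol and an estimator. Let $\nu=\log(1/\delta)/N$, and let $\kappa\le\tau_0$ be a small constant. Suppose first that
$$\nu^{\theta^{r-1}(1-\theta)/(2d)}\le1/4.\tag{7}$$

*Step 1: the prior.* Set $h_j=\kappa2^{j-r}\nu_j$ for $0\le j\le r$. By (7),
$$h_j/h_{j-1}=2\nu^{\theta^{j-1}(1-\theta)/(2d)}\le1/2.$$
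By (2), $I(h_{j-1},h_j)=2^{q(k-1)}(\kappa2^{j-r})^{2d}\nu$. Therefore
$$\sum_{j=1}^rI(h_{j-1},h_j)\le C\kappa^{2d}\nu.\tag{8}$$

Draw $g$ from (5). Its derivatives of order less than $k$ are bounded by $Cc_1\sum_jh_j\le Cc_1$. The $k$th derivatives of $g_j$ are bounded by $Cc_1$. Since $k\ge2$, they vanish outside the shell $\{h_j/2\le|u|_\infty<h_j\}$, and these shells are disjoint. Hence $g$ and its partial sums belong to $\mathcal G$, for a constant $c_1$ that does not depend on $r$.

Write $P^{(j)}=P_{g_0+\dots+g_{j-1}}$, so that $P_g=P^{(r+1)}$.

*Step 2: one layer hides the finer ones.* Fix $1\le j\le r$ and a function $F$ with $|F|\le1$. Fix all layers except layer $j-1$, and let $\mathbb E_{j-1}$ denote expectation over that layer. We claim that
$$\mathbb E_{j-1}\big((P_g-P^{(j)})F\big)^2\le C\,I(h_{j-1},h_j).\tag{9}$$

Let $j\le l\le r$. By (P1), $(P^{(l+1)}-P^{(l)})F$ is an integral over $h_lV$, and $g_{j-1}$ is affine on that set. Substitute $u=h_lv$ and put $w=c_1h_{j-1}^{k-1}h_l$. Then
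$$g_{j-1}(h_lv)=w\,(t+\xi_{j-1}\cdot v),\qquad g_l(h_lv)=w\,\psi(v).$$
Here $t$ is uniform on $[-A,A]$ with $A=h_{j-1}/h_l\ge1$, and
$$|\psi|\le(d+1)(h_l/h_{j-1})^{k-1}.$$
Apply Lemma 2 to the fixed function
$$(v,y)\mapsto F\Big(h_lv,\ wy+\sum_{l'<l,\ l'\ne j-1}g_{l'}(h_lv)\Big).$$
This gives
$$\mathbb E_{j-1}\big((P^{(l+1)}-P^{(l)})F\big)^2\le C\,I(h_{j-1},h_l)\le C\,4^{j-l}I(h_{j-1},h_j).$$
Summing over $l$ with Minkowski's inequality proves (9).

*Step 3: the artificial law.* Let $\mathbb P$ be the joint law of the layers, $W$ and $T_r$ when the data are i.i.d. from $P_g$. By Section 3, the messages of round $j$ have conditional law $\prod_iQ_{ij}^{P_g}$.

Define $\mathbb Q$ with the same law for the layers and $W$, but draw the messages of round $j$ from $\prod_iQ_{ij}^{P^{(j)}}$. This is well defined, because the support of (4) does not depend on $P$.

Under $\mathbb Q$, the transcript $T_{j-1}$ is generated using only layers $0,\dots,j-2$. Hence layer $j-1$ is independent of the collection formed by $W$, $T_{j-1}$ and all the other layers.

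The chain rule gives
$$\mathsf{KL}(\mathbb Q\|\mathbb P)=\sum_{j=1}^r\sum_{i=1}^n\mathbb E_{\mathbb Q}\,\mathsf{KL}\big(Q_{ij}^{P^{(j)}}\,\big\|\,Q_{ij}^{P_g}\big).$$
The numerator and denominator of the ratio in (4) both lie in $[e^{-1},e]$. Bounding $\mathsf{KL}$ by $\chi^2$, we obtain
$$\mathsf{KL}\big(Q_{ij}^{P^{(j)}}\big\|Q_{ij}^{P_g}\big)\le C\sum_zK_{ij}(z\mid x_0,W,T_{j-1})\Big[\big((P_g-P^{(j)})F_{ij}\big)^2+\big((P_g-P^{(j)})F_{i,j-1}\big)^2\Big].$$

For each $z$, the weight and the two functions $F_{ij},F_{i,j-1}$ are determined by $(W,T_{j-1})$. Condition on $W$, $T_{j-1}$ and all layers except layer $j-1$. By the independence above and (3), we may apply (9) to $(F_{ij}-1)/(2\varepsilon)$ and to $(F_{i,j-1}-1)/(2\varepsilon)$. Together with (8), this gives
$$\mathsf{KL}(\mathbb Q\|\mathbb P)\le Cn\varepsilon^2\sum_{j=1}^rI(h_{j-1},h_j)\le C\kappa^{2d}\log(1/\delta)\le\tfrac14\log(1/\delta),$$
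provided that $\kappa$ is small.

*Step 4: the last layer.* Under $\mathbb Q$, the variable $\beta_r$ is independent of $W$, $T_r$ and all the other parameters. Condition on these. The estimate is then fixed, and $g(0)$ is a constant plus $c_1h_r^k\beta_r$.

By (P2), the set of values of $\beta_r$ for which the loss is at most $c_1h_r^k/4$ has diameter at most $1$. So the loss exceeds $c_1h_r^k/4$ with $\mathbb Q$-probability at least $1/2$. By Lemma 1, it does so with $\mathbb P$-probability greater than $\delta$. The same is then true for some fixed $g$. Hence
$$R_r(\delta)\ge c_1h_r^k/4=c\,\nu^{\rho_r}.$$

*Step 5: many rounds.* If (7) fails, then $\theta^r\log(1/\nu)\le C$, and so $\nu^{\rho_r}\le C\nu^{k/(2d)}$. In this case use the single bump
$$g(u)=c_1h^k\beta\,\varphi(u/h),\qquad h=\kappa\nu^{1/(2d)},$$
with $\beta$ uniform on $[-1,1]$. Under $\mathbb Q$, generate the transcript from $P_0$, independently of $\beta$.

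By (P1), $\mathsf{TV}(P_g,P_0)\le Ch^d$. For small $\kappa$, Lemma 5 gives $\mathsf{KL}(\mathbb Q\|\mathbb P)\le\frac14\log(1/\delta)$. The argument of Step 4 then gives $R_r(\delta)\ge ch^k\ge c\,\nu^{\rho_r}$. This completes the lower bound of Theorem 1.

*Noise.* The noisy model contains the noiseless one, so the bound $c\,\nu^{\rho_r}$ still holds. For $\sigma>0$, repeat Step 5 with independent noise that is uniform on $[-\sigma,\sigma]$. Now $\mathsf{TV}(P_g,P_0)\le Ch^{d+k}/\sigma$, so we may take $h=\kappa(\sigma^2\nu)^{1/(2k+2d)}$. This gives the second term in the lower bound of Theorem 3. ∎

#### Upper bound

We treat both theorems together, with $\sigma=0$ for Theorem 1. Put $\Lambda=\log(N/\delta)$ and $\nu=\Lambda/N$, so that $1/N\le\nu\le1$. For a large constant $\kappa\ge2$ and $0\le j\le r$, let
$$y_j=\max\{\nu_j,\ (\sigma^2\nu)^{1/(2k+2d)}\},\qquad H_j=\kappa2^{r-j}y_j.$$
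Let $h_j$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ not exceeding $H_j$. Then $1=h_0\ge h_1\ge\dots\ge h_r\ge N^{-1/2}$.

We first check that $I(y_{j-1},y_j)\ge\nu$. If $y_{j-1}=\nu_{j-1}$, this follows from (2), since $I$ increases in its second argument. Otherwise $y_j=y_{j-1}\ge\nu^{1/(2d)}$, and $I(y_{j-1},y_j)=y_j^{2d}\ge\nu$.

Let $K=\max(1,C_*,\sqrt d\,L)$. We construct estimates $\hat g_j$ that are polynomials of degree less than $k$ on the dyadic cubes of side $h_j$, and that satisfy on each such cube
$$|g-\hat g_j|\le Kh_j^k,\qquad|\nabla(g-\hat g_j)|\le Kh_j^{k-1}.\tag{10}$$

If $H_j\ge1$, which includes $j=0$, take $\hat g_j=0$ and collect no messages.

Suppose that $H_j<1$. Then $\kappa2^{r-j}<\sqrt N\le n$, so
$$m_j=\lfloor n2^{-(r-j+1)}\rfloor\ge n2^{-(r-j+2)}.$$
In round $j$, run REFINE on $m_j$ new users, with input $\hat g_{j-1}$, scale $h_j$, and
$$s=Kh_{j-1}^{k-1}+\sigma/h_j.$$
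The total number of users is at most $n$. Each speaks at most once, so the whole protocol is $\varepsilon$-private.

We have $h_j\ge H_j/2$ and $h_{j-1}\le H_{j-1}$, and $q=2$ whenever $\sigma>0$. Therefore
$$h_j^{2d}(h_j^{k-1}/s)^q\ge c\min\big\{I(h_{j-1},h_j),\ h_j^{2k+2d}/\sigma^2\big\}\ge c\,(\kappa2^{r-j})^2\nu.$$
The left side of (6) is thus at least $c\kappa^22^{r-j}\Lambda$.

Take $t_j=C_32^{r-j}\Lambda$, where $C_3\ge2$ is a constant large enough that $t_j\ge\log(2K/h_j)$. For large $\kappa$, condition (6) holds with $t=t_j$. Given the past and (10) for $j-1$, Lemma 4 yields (10) for $j$, except with probability $e^{-t_j}$. These probabilities sum to at most $\delta$. The final error is at most
$$Kh_r^k\le K\kappa^ky_r^k\le C\big(\nu^{\rho_r}+(\sigma^2\nu)^{k/(2k+2d)}\big).$$
All feature sets and polynomial nets have size polynomial in $N$, so the running time is polynomial in $n$. ∎

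### A.3 Proofs for manifolds (Theorem 2)

#### Lower bound

Regard $\mathbb R^{d+1}$ as a subspace of $\mathbb R^D$. Fix a small $\tau_0>0$ and a smooth closed hypersurface $M_0\subset\mathbb R^{d+1}$, contained in the ball of radius $1/2$, such that
$$M_0\cap[-2\tau_0,2\tau_0]^{d+1}=[-2\tau_0,2\tau_0]^d\times\{0\}.$$
Let $\chi$ be a smooth function supported in $(-\tau_0,\tau_0)$, with $\chi(0)=1$. For $g\in\mathcal G$, let $M_g$ and $P_g$ be the images of $M_0$ and of its uniform distribution under the map
$$(u,y)\mapsto(u,\ y+\chi(y)g(u)).$$
This replaces the flat face by the graph of $g$ and leaves the rest of $M_0$ in place.

For small $c_0$, the map is a diffeomorphism that is uniformly $C^k$-close to the identity. By the inverse function theorem, every $P_g$ belongs to the model once $\tau,a$ are small enough and $L,b$ are large enough. Property (P1) holds with $c_2=1/\mathrm{vol}(M_0)$.

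Take $c_0$ small enough that all $g\in\mathcal G$ are $1$-Lipschitz and bounded by $\tau_0$. The point $(0,g(0))$ is then at distance at least $|g(0)-g'(0)|/\sqrt2$ from the graph of $g'$. It is at distance at least $\tau_0$ from the rest of $M_{g'}$. Hence
$$d_H(M_g,M_{g'})\ge|g(0)-g'(0)|/2,$$
and (P2) follows from the triangle inequality. Steps 1–5 of Section A.2 now apply without change. ∎

#### Upper bound

Let $\ell>0$ be a small constant. In Steps 1–3, the constants $c,C$ do not depend on $\ell$.

*Step 1: a coarse estimate.* Cover the unit ball by $J$ disjoint grid cells of diameter $\ell^2/2$. For $x\in M$, the ball of radius $\ell^2/2$ about $x$ has mass at least $c\ell^{2d}$. It therefore meets a cell of mass at least $p_*=c\ell^{2d}/J$.

In the first round, apply Lemma 3 to half of the users and estimate the masses of all cells. If $C_0$ is large, all errors are at most $p_*/3$ with probability at least $1-\delta/2$. Let $\mathcal Z$ be the set of centers of the cells with estimated mass at least $p_*/2$. On this event, every retained cell meets $M$, and every cell of mass at least $p_*$ is retained. So
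$$d_H(\mathcal Z,M)\le\ell^2.$$

*Step 2: choosing charts.* Fix a finite $\ell$-net $\mathcal O$ of the orthogonal group of $\mathbb R^D$, in operator norm. A *chart* is a pair $(z,O)$, where $z$ is any cell center and $O\in\mathcal O$. It gives a point $x$ horizontal and vertical coordinates
$$(u,v)=O^\top(x-z)\in\mathbb R^d\times\mathbb R^{D-d}.$$
Its *box* is $\{|u|_\infty\le\ell,\ |v|\le\ell\}$. The family of charts is fixed before any data are seen.

For each $z\in\mathcal Z$, *select* the $O\in\mathcal O$ that minimizes the largest value of $|v|$ among the points of $\mathcal Z$ within distance $\ell$ of $z$. The selected boxes cover $M$.

Fix a selected chart. Take $x\in M$ with $|x-z|\le\ell^2$, let $T$ be its tangent space, and put $\Psi(w)=x+w+G_x(w)$. Since $|G_x(w)|\le L|w|^2/2$, every $z'\in\mathcal Z$ with $|z'-z|\le\ell$ satisfies $\mathrm{dist}(z'-z,T)\le C\ell^2$. Some element of $\mathcal O$ is within $\ell$ of a frame adapted to $T$, and it achieves $\max|v|\le C\ell^2$. Hence so does the selected element.

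Let $e\in T$ be a unit vector. There is $z'\in\mathcal Z$ within $\ell^2$ of $\Psi(\ell e/2)$. It satisfies $|z'-z-\ell e/2|\le C\ell^2$, and so $|z'-z|\le\ell$. It follows that the vertical component of $e$ has norm at most $C\ell$.

*Step 3: selected charts are graphs.* Consider $\Psi$ on the ball $\{w\in T:|w|\le4\sqrt d\,\ell\}$, where $4\sqrt d\,\ell<\tau$. Its horizontal part has norm at most $\ell^2$ at the origin, and its derivative is within $C\ell$ of a fixed linear isometry. For small $\ell$, the horizontal part is therefore injective, its image contains $[-\ell,\ell]^d$, and its inverse has bounded derivatives up to order $k$.

The vertical part of $\Psi$ is bounded by $C\ell^2<\ell$. Moreover, every point of $M$ in the box is within $4\sqrt d\,\ell$ of $x$, so it equals $\Psi(w)$ for some $w$ in this ball.

Thus the part of $M$ in the box is exactly the graph of a function $G:[-\ell,\ell]^d\to\mathbb R^{D-d}$ with bounded $C^k$ norm. Under $P$ restricted to the box, the horizontal coordinate has a density between $a$ and $Cb$. We now fix $\ell$.

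*Step 4: parallel regressions.* Divide the remaining users into a constant number of equal groups, one for each chart and each vertical coordinate. A user whose point lies in the chart's box forms the pair $(U,Y)$, where $U$ is the horizontal coordinate rescaled to $[0,1]^d$ and $Y$ is the assigned vertical coordinate. Any other user substitutes a fixed pair with $U\notin[0,1]^d$.

All groups run the protocol of Theorem 1 simultaneously, in rounds $1,\dots,r$. None of them needs $\mathcal Z$, so no additional round is used.

By Step 3, the groups of the selected charts follow the noiseless regression model, with parameters that depend only on those of the manifold model. These groups are independent of the users in Step 1. Apply Theorem 1, with $\delta$ divided by twice the number of groups. With total probability at least $1-\delta$, every selected chart yields an estimate $\widehat G$ with
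$$\sup|\widehat G-G|\le C\left(\frac{\log(N/\delta)}N\right)^{\rho_r}.$$

Let $\widehat M$ be the union of the graphs of these estimates. The corresponding true graphs lie in $M$ and cover it. Hence $d_H(\widehat M,M)$ satisfies the same bound. ∎
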